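\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Scoring Rules and the Reinforcement Paradox]{Scoring Rules and the Reinforcement Paradox in Close Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An election is susceptible to the \emph{reinforcement paradox} if its ballots can be divided into districts which are all won by the same losing candidate. Treating ballots as divisible, we characterize the candidates who can win every district of a sufficiently close election. The result holds for any number $m\ge3$ of candidates and every anonymous, neutral, homogeneous voting method whose winner is unique and locally constant on a dense set of profiles. Either every candidate can win all districts, or the method determines a unique scoring rule and the answer depends on the totals of that rule alone. In the second case the top scorer always can, and a candidate with a below-average score never can. Although ranked profiles form a space of dimension $m!$, in close elections $3m$ districts always suffice, and for piecewise linear methods the sharp bound is $m$. We deduce the limiting probability of the paradox under impartial culture, with whole ballots and this many districts, for every such method. For Condorcet methods it takes only two values, which for three candidates are $1/2$ and $1$.
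\end{abstract}

\maketitle

\section{Introduction}

Under most voting methods a candidate can win in each of several districts and lose when the districts are counted together. McCune and Wilson \cite{MW} study this reinforcement paradox one election at a time: given the ballots, is there a partition in which a losing candidate wins every part? They answer the question for instant runoff voting (IRV) with three candidates and two parts. Their simulations indicate that under impartial culture both losers nearly always have such a partition. They ask what happens with more sub-elections, with sub-elections of similar size or with geographic meaning, and under other methods, especially Condorcet methods.

In this article we answer the question for close elections, with any number $m\geq3$ of candidates. We assume that the method is anonymous, neutral and homogeneous, and that its winner is unique and locally constant on a dense set of profiles. Call such a method \emph{anchored} if there is a scoring rule under which its winner always has an above-average score. We show that this one property governs the paradox (Theorem \ref{main}). If the method is not anchored, then in all sufficiently close elections every candidate can win every district. If it is anchored, then the scoring rule is unique, and in a close election a candidate can win every district exactly when the vector of scores lies in a certain convex cone. Nothing else about the ballots matters. For piecewise linear methods $m$ districts suffice, and this is sharp. In general $3m$ suffice.

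Earlier work on the paradox falls into three groups. The first is axiomatic. Smith \cite{Sm} and Young \cite{Y} showed that scoring rules are essentially the only anonymous and neutral methods which never exhibit it, and Myerson \cite{My} extended this to arbitrary ballots. Saari \cite{S90} gave a geometric account of which procedures preserve a conclusion shared by all subpopulations. These results describe when the paradox is absent, which is when the winning regions are convex. We describe the convex hulls of the winning regions near a complete tie when the regions are not convex.

The second group concerns the profiles at which the paradox occurs. Young and Levenglick \cite{YL} showed that no Condorcet method escapes it, and small instances are found in \cite{BDP,BMS}. Felsenthal \cite{F} called for necessary and sufficient conditions for the classical paradoxes. For the partition form of the reinforcement paradox, the only such conditions we know of are those in \cite{MW}.

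The third group estimates frequencies for particular three-candidate methods \cite{CMMS,MW,PT}. We obtain the limiting frequency of the partition form under impartial culture for every method in our class (Theorem \ref{prob}). For IRV, and for the methods of Coombs, Black, Nanson and Kemeny, we obtain it for all $m$ with only two districts.

Section \ref{prelims} contains definitions and an example. Section \ref{conditions} gives the characterization and applies it to IRV and Condorcet methods. Section \ref{threshold} proves the bounds on the number of districts, by a topological argument. Section \ref{models} computes probabilities and treats partitions along precinct lines. Section \ref{discussion} compares the results with earlier ones, and Section \ref{conclusion} lists open questions.

\section{Preliminaries}\label{prelims}

There are $m\ge3$ candidates and a finite set $\mathcal R$ of admissible ballots, on which permutations of the candidates act. The main case is that of complete rankings, but partial rankings and approval ballots are also allowed. A \emph{profile} is a vector $P\in\R^{\mathcal R}_{\ge0}$ of ballot counts. It is \emph{positive} if its smallest entry $\min P$ is positive. Counts may be fractional until Section \ref{models}.

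Fix a positive probability vector $u$ which is invariant under permutations of the candidates. For complete rankings $u$ is the uniform distribution. An election is \emph{close} if its ballot proportions are near $u$. A \emph{cone} is a set closed under multiplication by positive numbers; it need not be convex.

\begin{definition}\label{method}
A \textbf{voting method} $f$ assigns to each candidate $c$ an open cone $W_c$ of positive profiles, at which $c$ \emph{wins}. The cones are pairwise disjoint, their union is dense in the set of profiles, and $\pi W_c=W_{\pi c}$ for every permutation $\pi$. We write $G_c$ for the closure of $W_c$. The method is \textbf{piecewise linear} if each $G_c$ is a finite union of polyhedral cones.
\end{definition}

The sets $G_c$ cover all profiles. At a tied profile $P$, any $c$ with $P\in G_c$ may be declared the winner. Replacing $W_c$ by $\inter G_c$ affects only ties, so we assume $W_c=\inter G_c$. The piecewise linear methods are essentially the neutral hyperplane rules of \cite{MPR}. They include every named method in this article.

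\begin{definition}
Candidate $c$ \textbf{sweeps} $P$ with $k$ districts if $P$ is a sum of at most $k$ profiles in $W_c$. The profile is \textbf{susceptible} to the reinforcement paradox with $k$ districts if a candidate other than its winner sweeps it with $k$ districts.
\end{definition}

The paradox studied in \cite{MW} has $k=2$. When constructing a sweep we may allow ties in all districts but one, for the following reason.

\begin{observation}\label{ties}
Let $\Omega$ be an open cone with closure $A$, and let $k\ge2$. If $x=x_1+\dots+x_k$ with all $x_i\in A$ and $x_1\in\inter A$, then $x$ is a sum of $k$ elements of $\Omega$.
\end{observation}

Indeed, as $y_2,\dots,y_k$ range over the points of $\Omega$ near $x_2,\dots,x_k$, the vector $x-y_2-\dots-y_k$ fills a nonempty open subset of $A$. This subset meets $\Omega$.

Let $H=\{\xi\in\R^m:\sum_c\xi_c=0\}$. A \emph{score} is a nonzero linear map $s:\R^{\mathcal R}\to H$ which commutes with permutations of the candidates. For complete rankings, $s_c(P)$ is the total of $c$ under a positional point system, not necessarily monotone, minus the average total. The \emph{scoring rule} $s$ elects the candidate with the largest $s_c(P)$. Every score has $s(u)=0$. Since $H$ is an irreducible representation of the symmetric group, $s$ is onto, and it has a linear right inverse $\iota$ which commutes with permutations.

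\begin{definition}
A score $s$ is an \textbf{anchor} of $f$ if $s_c(P)>0$ whenever $P\in W_c$.
\end{definition}

For complete rankings let $M_{ab}$ be the majority margin of $a$ over $b$. The Borda score is $\beta_a=\sum_bM_{ab}$.

\begin{table}[tbh]
\begin{tabular}{l|cccccc}
Num. Voters&10&2&6&8&6&2\\ \hline
1st choice&$a$&$a$&$b$&$b$&$c$&$c$\\
2nd choice&$b$&$c$&$a$&$c$&$a$&$b$\\
3rd choice&$c$&$b$&$c$&$a$&$b$&$a$\\ \hline\hline
District 1&6&1&1&7&5&1\\
District 2&4&1&5&1&1&1
\end{tabular}
\caption{Under Nanson's method $a$ wins the election and $b$ wins both districts.}
\label{extable}
\end{table}

\begin{example}
Nanson's method repeatedly eliminates all candidates whose Borda score is at most average, so $\beta$ is an anchor. In Table \ref{extable} it elects the Condorcet winner $a$, and $\beta=(4,12,-16)$. Candidate $b$ wins District 1, where $\beta=(-2,4,-2)$, and is the Condorcet winner of District 2. Candidate $c$ cannot sweep with any number of districts, since positive scores cannot add up to $-16$.
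\end{example}

\section{Necessary and Sufficient Conditions}\label{conditions}

Our main result says that in a close election the only obstruction to a sweep comes from an anchor.

\begin{theorem}\label{main}
Let $f$ be a voting method with $m\ge3$ candidates.
\begin{enumerate}
\item[(a)] Suppose $f$ has no anchor. Then there is a neighborhood of $u$ in which every candidate sweeps every profile with $3m$ districts, and with $m$ districts if $f$ is piecewise linear.
\item[(b)] Suppose $f$ has an anchor $s$. Then $s$ is unique up to a positive factor, and the convex hull $Q_c$ of $s(W_c)$ is an open cone satisfying
\begin{equation}\label{sandwich}
\{\xi\in H:\xi_c>\xi_b\text{ for all }b\ne c\}\subseteq Q_c\subseteq\{\xi\in H:\xi_c>0\}.
\end{equation}
If $c$ sweeps $P$ with any number of districts, then $s(P)\in Q_c$. Conversely, if $s(P)\in Q_c$ and $\|s(P)\|<\epsilon\min P$, then $c$ sweeps $P$ with $m-1$ districts. Here $\epsilon>0$ depends only on $f$ if $f$ is piecewise linear, and on $f$ and the direction of $s(P)$ in general.
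\end{enumerate}
\end{theorem}

Two remarks may help in reading the theorem. First, in (b) only the scores need to be close; the ballot proportions may be far from $u$. Second, (\ref{sandwich}) holds however often $f$ disagrees with the scoring rule $s$. Each sufficiently close election in which they disagree is therefore susceptible to the paradox.

For complete rankings, Carath\'eodory's theorem would give $m!$ districts in (a). The improvement comes from the following statement, which involves no symmetry and no restriction on the dimension. We prove it in Section \ref{threshold}.

\begin{theorem}\label{cover}
Let $\Omega_1,\dots,\Omega_m$, with $m\ge3$, be open cones with dense union in a finite-dimensional real vector space $V$. Suppose that the convex hull of each is $V$. Then some $\Omega_c$ contains $3m$ vectors, not necessarily distinct, with sum zero. If the closure of each $\Omega_c$ is a finite union of polyhedral cones, then some $\Omega_c$ contains $m$ vectors with sum zero.
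\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $V=\R^{\mathcal R}/\R u$, and let $\Omega_c$ be the image of $W_c$. The positive profiles map onto $V$, so the $\Omega_c$ are open cones with dense union.

Suppose the convex hull of $\Omega_c$ is not $V$. Then some nonzero linear functional vanishes at $u$ and is nonnegative on $W_c$. It is positive on $W_c$, because $W_c$ is open. Let $s_c$ be its average over the permutations fixing $c$, which is still positive on $W_c$. Define the other $s_b$ by $s_{\pi c}(\pi P)=s_c(P)$.

A profile invariant under all permutations lies in some $G_b$, hence in $G_c$. So $s_c\ge0$ on all invariant vectors near $u$. Since $s_c(u)=0$, it follows that $s_c$ vanishes on all invariant vectors. Now $\sum_bs_b(P)$ is $m$ times the value of $s_c$ at the average of the $\pi P$, so it is zero. Thus $s$ is an anchor, contrary to assumption.

Theorem \ref{cover} therefore applies. With $k=3m$ or $k=m$ as appropriate, it gives a candidate $c$ and $k$ profiles in $W_c$ whose sum is a multiple of $u$, necessarily a positive one. So $c$ sweeps $u$ with $k$ districts, and by symmetry so does every candidate. The sums of $k$ elements of $W_c$ form an open set, which proves (a).

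(b) Put $J_c=\{\xi\in H:\xi_b<0\text{ for all }b\ne c\}$. The positive profiles with score in $J_c$ form an open set which misses $G_b$ for every $b\neq c$. Hence
\begin{equation}\label{sole}
P\text{ positive and }s(P)\in J_c\quad\Longrightarrow\quad P\in W_c.
\end{equation}
For a nonempty proper set $S$ of candidates, let $e_S\in H$ be its indicator vector minus the constant $|S|/m$. Note that $e_{\{c\}}\in J_c$.

\emph{Uniqueness.} Let $s'$ be another anchor, and let $s(x)=0$. By (\ref{sole}), the profile $u+tx+t^2\iota(e_{\{c\}})$ lies in $W_c$ for small $t>0$. So $s'_c(x)\ge0$ for every $c$, which forces $s'(x)=0$. Thus $s'=\Lambda s$ for a linear map $\Lambda:H\to H$ commuting with permutations. Such a map is a scalar, and the scalar is positive because $s$ and $s'$ are both anchors.

\emph{The inclusions.} The cone $Q_c$ is open because $s$ is onto. The second inclusion in (\ref{sandwich}) holds by the definition of an anchor. For the first, let $c\in S$ and consider $P=u+t\iota(e_S)$ with $t>0$ small. Then $P\in G_b$ for some $b$, and $b\in S$ because $s_b(P)\geq0$. Exchanging $b$ and $c$ fixes $P$, so $P\in G_c$ and $e_S\in\overline{Q_c}$. The vectors $e_S$ with $c\in S$ generate the convex cone of all $\xi\in H$ whose largest coordinate is $\xi_c$. Since $Q_c$ is open and convex, it contains the interior of that cone.

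\emph{The conditions.} Necessity follows from the linearity of $s$. For sufficiency, we claim that each $\xi\in Q_c$ can be written as
\begin{equation}\label{decomp}
\xi=\lambda e_{\{c\}}+s(X_1)+\dots+s(X_{m-2}),\qquad\lambda>0,\quad X_i\in G_c.
\end{equation}
Choose a finite set $\mathcal X\subset G_c$ such that $\xi$ is interior to the convex cone $K$ generated by $s(\mathcal X)$. The choice depends only on the direction of $\xi$. If $f$ is piecewise linear, the generators of the pieces of $G_c$ serve for all $\xi$.

Let $\lambda$ be the largest number with $\xi-\lambda e_{\{c\}}\in K$. The $c$th coordinate is nonnegative on $K$, so $0<\lambda\le2\xi_c$. The vector $\xi-\lambda e_{\{c\}}$ lies in a proper face of $K$, which has dimension at most $m-2$. It is therefore a nonnegative combination of at most $m-2$ linearly independent elements of $s(\mathcal X)$. This proves (\ref{decomp}). There are finitely many such independent sets, so $\sum\|X_i\|\le\|\xi\|/\epsilon$ for some $\epsilon>0$ depending only on $\mathcal X$ and $s$.

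Now take $\xi=s(P)$ with $\|\xi\|<\epsilon\min P$. The profile $P-\sum X_i$ is positive and has score $\lambda e_{\{c\}}$, so it lies in $W_c$ by (\ref{sole}). Observation \ref{ties} completes the proof.
\end{proof}

\subsection{Consequences for Particular Methods}

In this subsection ballots are complete rankings. For the best-known methods two districts are often enough.

\begin{proposition}\label{irv}
Under IRV or Coombs' method, for any $m\ge3$, every candidate sweeps every profile in some neighborhood of $u$ with two districts.
\end{proposition}

\begin{proof}
For $x\in\R^{\mathcal R}$ with coordinate sum zero, let $t_S(x)$ be the vector of first-place tallies when only the candidates in $S$ remain. As Saari showed \cite{S89}, these vectors can be prescribed independently, provided each sums to zero. To see this, take two rankings which list the complement of $S$ first, then $i,j\in S$ in opposite orders, and otherwise agree. Their difference moves one vote from $j$ to $i$ in $t_S$, and affects $t_{S'}$ only if $S'\subseteq S$. So the tallies can be fixed one at a time, from larger sets to smaller.

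Given $c$, choose two other candidates $a$ and $b$. Let the first-round tally of $x$ have its unique maximum at $a$ and its unique minimum at $b$. For small $t>0$, IRV first eliminates $b$ at $u+tx$ and $a$ at $u-tx$. Prescribe the later rounds so that $c$ beats $a$ in the final at $u+tx$, and beats $b$ in the final at $u-tx$. These requirements concern different sets $S$, since those of the first count contain $a$ and those of the second do not. Thus $c$ sweeps $u$, and hence all nearby profiles, with two districts. Reversing all ballots gives the result for Coombs' method.
\end{proof}

A \emph{Condorcet method} is a voting method for which $W_c$ contains every positive profile with $M_{cb}>0$ for all $b\ne c$.

\begin{proposition}\label{condorcet}
Let $f$ be a Condorcet method.
\begin{enumerate}
\item[(a)] If $f$ has an anchor, then it is the Borda score and $Q_c=\{\xi\in H:\xi_c>0\}$. In this case $c$ sweeps $P$ with two districts whenever $\beta_c(P)>0$ and $\|\beta(P)\|<\epsilon\min P$, where $\epsilon>0$ depends only on $m$.
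\item[(b)] Let $r_1\le\dots\le r_{m-1}$ be the margins of $c$ over the other candidates in $P$, and suppose $\min P>\max_j|r_j|$. Whether or not $f$ has an anchor, $c$ sweeps $P$ with two districts if
\begin{equation}\label{pairing}
r_j+r_{m-j}>0\quad\text{for }j=1,\dots,m-1.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We use McGarvey's construction \cite{Mc}. Let $N$ be an antisymmetric matrix. For each positive entry $N_{ab}$, take $N_{ab}/2$ copies of a ranking beginning with $a,b$, and as many copies of the ranking which ends with $a,b$ and reverses the other candidates. The resulting profile has margins $N$. Each ranking is used at most twice, so no count exceeds $\max|N_{ab}|$.

(a) If $M_{cb}(x)>0$ for all $b\ne c$, then $u+tx\in W_c$ for small $t>0$, so $s_c(x)>0$. By Farkas' lemma $s_c$ is a nonnegative combination of the $M_{cb}$. By symmetry it is a multiple of $\beta_c$.

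Any $\xi\in H$ with $\xi_c>0$ is the Borda score of a profile with Condorcet winner $c$, as Goto and Nakada also observe \cite{GN}. It suffices to take $N_{cb}=\xi_c/(m-1)$ and $N_{ab}=(\xi_a-\xi_b)/(m-1)$ for $a,b\ne c$. This determines $Q_c$. Applied to $\xi-\xi_ce_{\{c\}}$, whose $c$th coordinate is positive, it gives (\ref{decomp}) with a single profile $X_1$ of size $O(\|\xi\|)$. We finish as in Theorem \ref{main}.

(b) Label the candidates modulo $m$ so that $c=0$ and $M_{0j}=r_j$. Put $N_{i,i+j}=(r_j-r_{m-j})/2$, and let $X$ be the average of McGarvey's profile over the cyclic shifts of the labels. Then $X$ has margins $N$. It is invariant under the shifts, so it lies in every $G_b$. The profile $P-X$ is positive, and in it $c$ has margins $(r_j+r_{m-j})/2>0$. Now apply Observation \ref{ties}.
\end{proof}

Part (b) extends the classical device of adding a perfect cycle to a profile with a Condorcet winner \cite{YL}; see also \cite[Theorem 2]{BDP}.

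Condorcet methods thus fall into two classes, according to whether they ever elect a candidate with below-average Borda score. The methods of Black and Nanson never do. Neither does Kemeny's, since moving such a candidate from the top of a ranking to the bottom improves the ranking. For $m=3$, minimax, ranked pairs and Schulze's method agree with Kemeny's \cite{BDP}.

For $m\ge4$, let $c$ beat $a$ by $3$ and lose to each other candidate by $2$. Let $a$ beat each of those other candidates by a very large margin, and let the remaining margins be near zero. Then $\beta_c<0$, but $c$ wins under minimax, ranked pairs, Schulze's method and Baldwin's method. So these methods have no anchor. Replacing $3$ by $1$ shows the same for Baldwin's method when $m=3$.

\section{Threshold Results}\label{threshold}

In this section we determine how many districts a sweep can require. We first show that the bound $m$ in Theorem \ref{main} cannot be lowered.

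\begin{proposition}\label{sharp}
For complete rankings and every $m\ge3$, there is a piecewise linear method with no anchor which has the following property. A candidate who has strictly fewer first-place votes than every other, but a share of more than $1/(2m)$, cannot sweep with $m-1$ districts.
\end{proposition}

\begin{proof}
Elect the plurality leader, unless the leader's share exceeds $1-1/(2m)$. In that case elect the candidate in second place. Near $u$ this is the plurality rule, so by linearity any anchor is also an anchor of plurality. By uniqueness it is the plurality score. That is impossible, since the method sometimes elects a candidate with share below $1/(2m)$.

Suppose the plurality loser $c$ sweeps. Each opponent is ahead of $c$ in some district. In that district no one else is ahead of $c$, and the share of $c$ is at most $1/(2m)$. This accounts for $m-1$ distinct districts. Another is needed to bring the overall share of $c$ above $1/(2m)$.
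\end{proof}

The growth with $m$ also occurs for methods in actual use. Under the top-two runoff, the same count shows that the plurality loser needs at least $m-1$ districts.

We turn to Theorem \ref{cover}. We use the Lusternik--Schnirelmann theorem \cite[Theorem 2.1.1]{Ma}: \emph{if $h$ closed sets cover the unit sphere of $\R^h$, then one of them contains a pair of antipodal points.}

Let $A_c$ be the closure of $\Omega_c$, and say that its points and subsets have \emph{color} $c$. Every point has at least one color. A \emph{null sum} of length $k$ is an equation $x_1+\dots+x_k=0$ in which, for some $c$, all terms lie in $A_c$ and one lies in $\inter A_c$. A null sum can be padded with zeros. By Observation \ref{ties}, it suffices to find one of length at most $3m$, or at most $m$ in the polyhedral case. Put
\[Z_c=A_c\cap(-A_c),\qquad Z=\bigcup_cZ_c,\qquad T=\bigcap_cZ_c.\]
These sets are closed under multiplication by real numbers. If $L$ is a subspace of codimension $q$, then Carath\'eodory's theorem for cones, applied in $V/L$, shows that for every color $c$ and every $w\in V$,
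\begin{equation}\label{cara}
w+y_1+\dots+y_q\in L\quad\text{for some }y_1,\dots,y_q\in A_c.
\end{equation}
The plan is to find a subspace of small codimension whose elements are short sums of one color, and then to apply (\ref{cara}).

\begin{proof}[Proof of Theorem \ref{cover}, general case]
Let $E$ be a maximal subspace with $E\cap Z=\{0\}$. By the Lusternik--Schnirelmann theorem, $\dim E\le m-1$. By maximality, $Z$ projects onto $V/E$. The projection of each $Z_c$ is a countable union of compact sets, so by Baire's theorem one of them contains an open ball $B$, with center $y_0$ say. For $y\in B$ choose $z(y)\in Z_c$ projecting to $y$.

Let $E_0$ be the span of $E\cap(Z_c+Z_c+Z_c)$, and let $d=\dim E_0\le m-1$. For $y,y'\in B$ and $0\le t\le1$,
\[tz(y)+(1-t)z(y')-z\bigl(ty+(1-t)y'\bigr)\in E_0.\]
So $z$ is affine modulo $E_0$. It follows that
\[L=E_0+\{t(z(y)-z(y_0)):y\in B,\ t\in\R\}\]
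is a subspace of codimension $\dim E-d\le m-1-d$. Each element of $L$ is a sum of $3d+2$ elements of $Z_c$. Taking $w\in\Omega_c$ in (\ref{cara}) gives a null sum of length at most $1+(m-1-d)+(3d+2)\le3m$.
\end{proof}

In the polyhedral case, choose finitely many hyperplanes through the origin so that each $A_c$ is a union of \emph{chambers}, meaning closures of the regions into which the hyperplanes divide $V$. Then $Z$ and $T$ are finite unions of polyhedral cones. The codimension of a convex cone is that of its span.

\begin{lemma}\label{finish}
If $C_1,\dots,C_j$ are chambers of one color and $C_1+\dots+C_j$ contains a subspace of codimension $q$, then there is a null sum of length $j+q$.
\end{lemma}

\begin{proof}
Take $w\in\inter C_1$ in (\ref{cara}), and write $-(w+y_1+\dots+y_q)=x_1+\dots+x_j$ with $x_i\in C_i$. Then combine $w$ and $x_1$ into the single term $w+x_1\in\inter C_1$.
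\end{proof}

\begin{lemma}\label{LS}
Suppose finitely many polyhedral cones cover $V$, and each is assigned one or more of $h$ colors. Then there are two, $C$ and $C'$, possibly equal, which share a color and for which $C\cap(-C')$ has codimension at most $h-1$.
\end{lemma}

\begin{proof}
Otherwise $\dim V\geq h$, and a generic $h$-dimensional subspace meets all these intersections only at $0$. Its unit sphere contradicts the Lusternik--Schnirelmann theorem.
\end{proof}

Note that $C+C'$ contains the span of $C\cap(-C')$. The two lemmas therefore give a null sum of length $m+1$ at once. The next argument saves the last term.

\begin{proof}[Proof of Theorem \ref{cover}, polyhedral case]
Suppose there is no null sum of length at most $m$.

\emph{Step 1: $\dim V\ge m$, and $Z$ is a finite union of cones of codimension at least $m-1$.} The first claim is Lemma \ref{finish} with $j=1$ and the zero subspace. The second is Lemma \ref{finish} with $j=2$.

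\emph{Step 2: there is a subspace $L$ of codimension $m-1$ such that $T\setminus L$ lies in finitely many subspaces of codimension at least $m$.} If all the cones making up $T$ have codimension at least $m$, any $L$ will do. Otherwise let $F\subseteq T$ be a polyhedral cone of codimension $m-1$, and let $L$ be its span. We may take $F$ to be an intersection of chambers, so that it lies in a chamber $D_c$ of each color $c$. We show that $T\subseteq L$.

Suppose $t\in T\setminus L$, and let $D'_c$ be a chamber of color $c$ containing $t$. The subspace $L'=L+\R t$ has codimension $m-2$. Choose a point $p$ in the relative interior of $F+\R_{\ge0}t$ which lies on none of our hyperplanes except those containing $L'$. A chamber containing $p$ or $-p$ then contains a neighborhood of that point in $L'$. By Step 1, $p$ and $-p$ have no color in common. Replacing $F,t,p$ and the chambers accordingly by their counterparts for $-F,-t,-p$ if necessary, we may assume that the set $S$ of colors of $-p$ has size $h\le m/2$.

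Let $C$ be a chamber of color $c\in S$ containing $-p$. Since $D_c+D'_c$ contains a neighborhood of $p$ in $L'$, the convex cone $D_c+D'_c+C$ contains $L'$. Hence
\begin{equation}\label{three}
C+L'\subseteq D_c+D'_c+C.
\end{equation}
Let $N_c$ be the union of the cones $C+L'$ over all such $C$. The closed sets $N_c$, $c\in S$, cover $V$, because the chambers containing $-p$ cover a neighborhood of $-p$ and $p\in L'$. As $h\le m/2$ and $m\geq3$, one of three cases applies.

\emph{Case $h\le m-3$.} Apply Lemma \ref{LS} to the cones $C+L'$. By (\ref{three}), some sum $D_c+D'_c+C+C'$ of four chambers of one color contains a subspace of codimension at most $h-1$. Lemma \ref{finish} gives a null sum of length at most $h+3\le m$.

\emph{Case $h=1$.} Here $N_c=V$. Take $w\in\inter D_c$, write $-w$ as a sum of three terms by (\ref{three}), and absorb $w$ into the term from $D_c$. This is a null sum of length $3$.

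\emph{Case $m=4$ and $h=2$.} Let $S=\{a,b\}$. If $x\in\inter A_a$ and $-x\in N_a$, then (\ref{three}) gives a null sum of length $4$. So $A_a\subseteq-N_b$, and likewise $A_b\subseteq-N_a$. Then $N_b\subseteq A_b+L'\subseteq-N_a$, and hence $A_a\subseteq N_a$. Take $w\in\inter D_a$. By (\ref{cara}) there are $y_1,y_2\in A_a$ with $w+y_1+y_2\in L'$. Now $-w-y_2\in y_1+L'\subseteq N_a$. Writing this vector as in (\ref{three}) and absorbing $w$ gives a null sum of length $4$.

Each case is a contradiction, which completes Step 2.

\emph{Step 3: choosing a sphere.} Fix the color $1$. By Carath\'eodory's theorem, there are $x_1,\dots,x_m\in\Omega_1$ whose images in $V/L$ sum to zero; we split a term if fewer are needed. Since $\Omega_1$ is open, we may assume that the images span $V/L$. Spanning and having a linear dependence with positive coefficients is an open condition on $(x_1,\dots,x_m)$, so we may also take the $x_i$ in general position.

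Let $U$ be their span, which has dimension $m$, and let $\sigma$ be the convex cone they generate. By Steps 1 and 2 and general position:
\begin{itemize}
\item $Z\cap U$ is contained in finitely many lines, and meets the boundary of $\sigma$ in $U$ only at $0$;
\item $T\cap U\subseteq L\cap U$, which is a line through the interior of $\sigma$.
\end{itemize}
Moreover, no nonzero point on the boundary of $-\sigma$ has color $1$. Its negative is a sum of at most $m-1$ elements of $\Omega_1$, so it would give a null sum of length at most $m$.

\emph{Step 4: recoloring.} Work on the unit sphere $\Sigma$ of $U$. We define finitely many closed \emph{patches} $R$, each with an associated color $c_R$ which does not appear on the boundary of $-R$. The first is $R=\sigma\cap\Sigma$, with $c_R=1$. An antipodal pair in $Z\cap\Sigma$ outside $\pm\sigma$ is not in $T$, so we can name it $\{z,-z\}$ in such a way that $-z$ lacks some color. For each such pair take a small cap $R$ around $z$, and let $c_R$ be that color. If the caps are small, all the sets $R$ and $-R$ are pairwise disjoint. Their interiors cover $Z\cap\Sigma$.

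For each patch, remove all colors from the interior of $R$, and then add the color $c_R$ to all of $R$. On $-R$, replace $c_R$ by one fixed other color. The $m$ color classes still cover $\Sigma$. They are still closed, because $c_R$ did not appear on the boundary of $-R$.

A point in the interior of $R$ now has only the color $c_R$, which its antipode lacks. A point on the boundary of $R$ is outside $Z$ and has gained only $c_R$, while its antipode is unchanged and lacks $c_R$. Antipodal pairs outside all the sets $\pm R$ are outside $Z$ and unchanged. So no two antipodal points share a color, contradicting the Lusternik--Schnirelmann theorem.
\end{proof}

\section{Results under Impartial Culture}\label{models}

Let $P_n$ be the profile of $n$ voters who choose their ballots independently according to $u$. For complete rankings this is the impartial culture model. In this section districts must consist of whole ballots. Let $p_n(f,k)$ be the probability that $P_n$ is susceptible to the paradox with $k$ districts, where $k=\infty$ is allowed.

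\subsection{Results}

Let $\gamma$ be a standard Gaussian vector in $H$, and let $\theta_m$ be the probability that exactly one coordinate of $\gamma$ is positive. The coordinates have correlation $-1/(m-1)$, so the usual orthant formulas give $\theta_3=\frac12$ and $\theta_4=\frac12-\frac3\pi\arcsin\frac13$.

\begin{theorem}\label{prob}
Let $f$ be a voting method with $m\ge3$ candidates.
\begin{enumerate}
\item[(a)] Suppose $f$ has no anchor. Let $k\ge3m$, or $k\ge m$ if $f$ is piecewise linear. Then with probability tending to $1$, every candidate sweeps $P_n$ with $k$ districts.
\item[(b)] Suppose $f$ has an anchor $s$, and let $k\ge m-1$. Then
\[\lim_{n\to\infty}p_n(f,k)=\Pr(\gamma\in Q_c\text{ for at least two }c)\le1-\theta_m.\]
The limit is zero if and only if $f$ is the scoring rule $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the central limit theorem and Skorokhod's representation theorem, we may assume that $(P_n-nu)/\sqrt n$ converges almost surely to a Gaussian vector.

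(a) By Theorem \ref{main}, $u=X_1+\dots+X_j$ with $j\le k$ and $X_i\in W_c$. Take the districts $\lfloor nX_i\rfloor$ for $i\ge2$, rounding each coordinate down. The remaining ballots form a profile $nX_1+o(n)$. For large $n$ all these profiles lie in $W_c$.

(b) The limit of $s(P_n)/\sqrt n$ has a nonzero, permutation-invariant covariance on $H$. After rescaling $s$, we may take the limit to be $\gamma$. Almost surely $\gamma$ avoids the boundaries of the convex sets $Q_c$. If $\gamma\notin\overline{Q_c}$, then for large $n$ candidate $c$ neither wins nor sweeps.

If $\gamma\in Q_c$, perturb the profiles in (\ref{decomp}) so that $X_i\in W_c$ and $\gamma-\sum s(X_i)\in J_c$. For large $n$ the districts $\lfloor\sqrt nX_i\rfloor$ lie in $W_c$. The remaining ballots form a positive profile with score in $J_c$, which lies in $W_c$ by (\ref{sole}). This proves the formula, and the upper bound follows from (\ref{sandwich}).

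The limit is zero exactly when the open sets $Q_c$ are pairwise disjoint. By (\ref{sandwich}), this happens exactly when each $Q_c$ is the cone on which $c$ has the strictly largest score. In that case $f$ is the scoring rule $s$, and the converse is clear.
\end{proof}

The same proof shows that the limits do not change if we also accept districts in $G_c$, which may be tied or may omit some ballot types. For two districts we obtain the following.

\begin{corollary}\label{two}
Let ballots be complete rankings.
\begin{enumerate}
\item[(a)] For IRV and Coombs' method, $p_n(f,2)\to1$.
\item[(b)] For an anchored Condorcet method, $p_n(f,k)\to1-\theta_m$ for every $k\ge2$.
\item[(c)] There are numbers $q_m$, with $q_3=1/2$ and $q_m\to1$ as $m\to\infty$, such that $\liminf_np_n(f,2)\ge q_m$ for every Condorcet method.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), round the decompositions in Propositions \ref{irv} and \ref{condorcet}(a) as in the preceding proof. Rounding in Proposition \ref{condorcet}(b) gives the inequality in (c), where $q_m$ is the probability that at least two candidates satisfy (\ref{pairing}) for the limiting Gaussian margins. For $m=3$ the condition says $\beta_c>0$, so $q_3=1/2$.

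Comparing covariances shows that the limiting margins are proportional to $g_a-g_b+g_{ab}$. Here the $g_a$ and the $g_{ab}$ with $a<b$ are independent standard Gaussians, and $g_{ba}=-g_{ab}$. So for fixed $c$ we may write $r_j=g_c+\sqrt2\,\Phi^{-1}(U_j)$, where $\Phi$ is the standard normal distribution function and $U_1\le\dots\le U_{m-1}$ are uniform order statistics.

Represent $U_j$ as $S_j/S_m$, with $S_j$ the partial sums of independent exponential variables. By the strong law of large numbers, almost surely the ratios $mU_j/j$ are bounded away from $0$ and $\infty$, and they tend to $1$ uniformly over $j\ge\delta m$ for each $\delta>0$. Also $\Phi^{-1}(Kx)-\Phi^{-1}(x)\to0$ as $x\to0$, for each fixed $K>0$. Hence $\Phi^{-1}(U_j)-\Phi^{-1}(j/m)\to0$ in probability, uniformly over $j\le m/2$, and by symmetry over all $j$.

It follows that $\max_j|r_j+r_{m-j}-2g_c|\to0$ in probability. Among any fixed $\ell$ candidates, those with $g_c>0$ therefore satisfy (\ref{pairing}) with probability tending to $1$. Thus $\liminf q_m\ge1-(\ell+1)2^{-\ell}$ for every $\ell$.
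\end{proof}

Table \ref{limits} collects the limits for the named methods.

\begin{table}[tbh]
\begin{tabular}{l|c|ccc}
Method&Districts&$m=3$&$m=4$&$m\ge5$\\ \hline
Scoring rules&any&$0$&$0$&$0$\\
Black, Nanson, Kemeny&$\ge2$&$1/2$&$\approx0.825$&$1-\theta_m$\\
Minimax, ranked pairs, Schulze&$\ge m$&$1/2$&$1$&$1$\\
Baldwin&$\ge m$&$1$&$1$&$1$\\
IRV, Coombs&$\ge2$&$1$&$1$&$1$
\end{tabular}
\caption{Limiting probability of susceptibility under impartial culture with complete rankings.}
\label{limits}
\end{table}

\subsection{Precinct Partitions}

A paradox is more serious when its districts have a geographic meaning \cite{MW}. We show that under impartial culture this requirement can be met with small changes to a given map. Call $f$ \emph{cancellative} if $P\in W_c$ is equivalent to $P+tu\in W_c$ for all positive $P$ and all $t>0$. With complete rankings this holds for IRV and for all methods which depend only on the margins.

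Fix $k\ge2$. Before the vote, divide the electorate into $k$ regions, each containing at least a fixed positive fraction of the voters. In each region $i<k$, designate $\ell$ disjoint \emph{border precincts} of $v$ voters each. After the vote, any of these may be transferred to region $i+1$.

\begin{proposition}\label{precinct}
Let $f$ be piecewise linear and cancellative. Suppose $\ell v/n\to0$ and $\ell^2v/n\to\infty$. Then with probability tending to $1$, each candidate who sweeps $P_n$ with $k$ arbitrary districts wins all $k$ regions after a suitable transfer of border precincts.
\end{proposition}

\begin{proof}
Work in $V=\R^{\mathcal R}/\R u$, with any inner product. A positive profile lies in $W_c$ exactly when its image lies in $\Omega_c$, the image of $W_c$.

The images $Y_1,\dots,Y_\ell$ of the precincts on one border are independent and centered. Their covariance is $v$ times a fixed nondegenerate form, and their fourth moments are $O(v^2)$. By H\"older's inequality, there is $\kappa>0$ such that $\mathbb E\max(\langle x,Y_j\rangle,0)\ge\kappa\sqrt v$ for all unit vectors $x$. Since $\ell\to\infty$, we can apply Chebyshev's inequality to $\sum\|Y_j\|$ and to a fixed fine net of directions. With probability tending to $1$, it gives
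\[\sum_j\max(\langle x,Y_j\rangle,0)\ge\kappa\ell\sqrt v/2\quad\text{for all unit vectors }x.\]
The convex set $\{\sum t_jY_j:0\le t_j\le1\}$ then contains the ball about $0$ of radius $\kappa\ell\sqrt v/2$, which is of larger order than $\sqrt n$. Each of its points has a representation with at most $\dim V$ fractional coefficients, as in the Shapley--Folkman lemma. Also $\mathbb E\max_j\|Y_j\|^2=O(\ell v)=o(n)$. So subset sums approximate all vectors of length $O(\sqrt n)$ to within $o(\sqrt n)$, in probability.

Passing to a subsequence and using Skorokhod's theorem, assume that this holds almost surely, and that the images of the regions, divided by $\sqrt n$, converge to $d_1,\dots,d_k$. Their sum $d$ is a nondegenerate Gaussian vector. Let $\Omega$ be the set of sums of $k$ elements of $\Omega_c$. By Observation \ref{ties}, it contains the interior of each sum of $k$ chambers of color $c$. It is also contained in the union of these sums, so its boundary has measure zero.

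If $d\notin\overline\Omega$, then for large $n$ candidate $c$ cannot sweep with $k$ districts. If $d=w_1+\dots+w_k$ with $w_i\in\Omega_c$, transfer across border $i$ precincts whose images sum to $\sqrt n\sum_{j\le i}(d_j-w_j)+o(\sqrt n)$. Region $i$ then has image $\sqrt n\,w_i+o(\sqrt n)$. Its profile is positive, since only $o(n)$ voters have moved. So $c$ wins it.
\end{proof}

\begin{example}
Divide a city of $N\times N$ equally populated blocks into northern and southern halves. Let the border precincts be the $N$ columns of $h$ blocks just north of the dividing line, where $h\to\infty$ and $h/N\to0$. Then $\ell v/n=h/N$ and $\ell^2v/n=h$, and both halves stay contiguous after any transfer. Under IRV with complete rankings, with probability tending to $1$, each candidate can draw a border within $h$ blocks of the middle and win both the north and the south.
\end{example}

\section{Discussion}\label{discussion}

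The argument by separation and symmetrization which produces the anchor is in the tradition of Young \cite{Y}. Young separates the winning regions of two candidates, which requires their convex hulls to have disjoint interiors. We separate one winning region from the tie $u$, which remains possible for many inconsistent methods. The last sentence of Theorem \ref{prob} recovers Young's conclusion within our class of methods. The theorem also shows a gap: with enough districts, no method has a limiting probability strictly between $1-\theta_m$ and $1$.

Theorem \ref{cover} belongs with the refinements of Carath\'eodory's theorem. B\'ar\'any and Karasev \cite{BK} lower the Carath\'eodory number of special sets by topological methods. Adiprasito et al.\ \cite{ABMT} obtain dimension-free bounds by allowing approximation. Our bound is both exact and dimension-free, and it relies on the sets covering the space.

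The probability $1$ which McCune and Wilson report for three-candidate IRV under impartial culture is the case $m=3$ of Corollary \ref{two}(a). Our results put that figure in context. With three candidates no Condorcet method in our class does better than $1/2$, and several attain it. With many candidates all of them are nearly always susceptible, even with two districts. On the other hand, the inequalities in \cite{MW} apply to three-candidate IRV elections which are not close, where our results do not. Impartial culture also produces much closer elections than are usual in practice, so Proposition \ref{precinct} does not conflict with the low rate of precinct paradoxes in their data. The very small probabilities in \cite{CMMS,PT} concern a single random pair of districts, which is a different question.

\section{Conclusion}\label{conclusion}

In a sufficiently close election, either every candidate can win all districts, or a single scoring rule decides who can. For piecewise linear methods, as many districts as candidates are enough, and that many may be needed.

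Three questions remain open. We do not know whether $3m$ can be lowered to $m$ for methods which are not piecewise linear. For $m\ge4$ we have not determined the smallest limiting probability that a Condorcet method can have with exactly two districts. Finally, the neighborhood in Theorem \ref{main}(a) depends on the method. It would be useful to know its size for the methods in actual use, and how many districts a sweep can require outside it.

\end{document}
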